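# Fractional extrapolation for difference-of-convex problems with a Lipschitz concave part: the optimal exponent among stationary methods

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study whether extrapolation can accelerate difference-of-convex algorithms when the concave part is $M$-Lipschitz but need not be smooth. The convex part is $\mu$-strongly convex and is the sum of an $L$-smooth convex function and a proximable convex function. Put $\kappa=L/\mu$ and fix $\rho\in(0,1)$. The classical guarantee for reaching a criticality residual $\rho M$ is of order $\kappa$ iterations. We propose a single-loop method whose extrapolation weights come from a fractional derivative. For every $\nu>0$ it can be tuned to need $O(\kappa^{\gamma(\rho)+\nu})$ iterations from any start of bounded size, where

$$\gamma(\rho)=\frac{\pi}{\pi+\arcsin\rho}.$$

We then prove that this exponent is exact for linear methods with constant coefficients that call the concave part once per iteration, the worst case being taken over all dimensions and all warm starts of bounded size. The lower bound allows infinite fading memory, proximal steps on the concave part, and any number of gradient or proximal steps on the smooth part in each iteration.

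**Keywords** Difference-of-convex problems · Extrapolation · Iteration complexity · Lower bounds · Wiener–Hopf factorization

## 1 Introduction

Consider the linearly constrained difference-of-convex (DC) problem

$$\min_{x,y}\ f_1(x)-f_2(x)+g_0(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

where $f_1,f_2,g_0$ are convex, $g_0$ is $L_0$-smooth and $B$ has full row rank. Suppose that the minimum in $g(x)=\min\{g_0(y):By=b-Ax\}$ is attained. Then $g$ is convex and $L$-smooth with $L=L_0\|A\|^2/\lambda_{\min}(BB^T)$, and $\nabla g(x)=-A^T\lambda$, where $\lambda$ is the multiplier of this $y$-subproblem. So (1) becomes

$$\min_x\ F(x)=G(x)-f_2(x),\qquad G=g+f_1. \tag{2}$$

The standard methods for (2) descend from the DC algorithm [16]. Wen, Chen and Pong [21] added Nesterov's extrapolation to its proximal version; the resulting pDCA$_e$ was analysed for nonsmooth $f_2$ in [14]. Banert and Boţ [3] replaced the subgradient step on $f_2$ by a proximal step. Tu, Zhang, Gao and Feng [20] asked whether these two devices can accelerate the Bregman ADMM of Sun et al. [18] when $\nabla f_2$ is not Lipschitz continuous. They proved that the combined method converges and observed a speed-up numerically, but gave no complexity bound.

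The available bounds do not show such a speed-up. To reach a residual $\varepsilon$ from an initial gap $\Delta$, they require $O(L\Delta/\varepsilon^2)$ iterations; see [1,9,15] for sharp analyses of the DC algorithm. With no restriction on $f_2$, this order is optimal [6]. It improves to $\tilde O(\sqrt{L\ell}\,\Delta/\varepsilon^2)$ when $F$ is smooth and $\ell$-weakly convex [5,25], but a kink of $f_2$ destroys weak convexity.

In sparse optimization, however, $f_2$ is usually Lipschitz continuous, with a modulus $M$ proportional to the regularization parameter. Suppose that $G$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. If $\varepsilon>M$, one can ignore $f_2$ and use Nesterov's method, at a cost of order $\sqrt\kappa$ up to a logarithm. If $\varepsilon<M$, the classical bound, started at the minimizer of $G$, is $O(\kappa M^2/\varepsilon^2)$. This leads to a quantitative form of the question in [20]: *for a fixed ratio $\rho=\varepsilon/M\in(0,1)$, what power of $\kappa$ can extrapolation and proximal steps achieve?*

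For methods with constant coefficients, the answer is

$$\gamma(\rho)=\frac{\pi}{\pi+\arcsin\rho}. \tag{3}$$

For example, $\gamma(1/2)=6/7$, and $\gamma(\rho)\to2/3$ as $\rho\to1$. Theorem 1 shows that every exponent above $\gamma(\rho)$ is attained by pDCA$_e$ once its one-step momentum is replaced by a fractional one and its subgradient is damped. Theorem 2 shows that no stationary linear method with one call to $f_2$ per iteration attains an exponent below $\gamma(\rho)$ uniformly over dimensions and warm starts of bounded size. Within this class, therefore, extrapolation gives a polynomial acceleration, and a proximal step on the concave part cannot improve the exponent.

The gain concerns the dependence on $\kappa$ at a fixed ratio $\rho$, and it vanishes as $\rho\to0$. We do not prove a lower bound for time-varying or adaptive coefficients, or for cold starts alone.

Several of our tools have earlier sources. Averaged convexity inequalities are the multipliers of Zames and Falb [23], brought into optimization by Lessard, Recht and Packard [10]. Duality for these multipliers is studied in [24], and limits for stationary methods on convex problems in [2,17]. We use the interpolation technique of [19]. Multi-step inertia for nonconvex problems appears in [11], and fractional dynamics for convex and quadratic problems in [12,22]. The trade-off between slope and phase that underlies (3) goes back to Bode [4]. To our knowledge, Theorems 1 and 2 and the exponent (3) are new.

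## 2 Preliminaries

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. For $\xi\in\partial f_2(x)$, we measure criticality by

$$\mathcal R(x,\xi)=L\big\|x-\operatorname{prox}_{f_1/L}\big(x-(\nabla g(x)-\xi)/L\big)\big\|. \tag{4}$$

It vanishes exactly when $\xi\in\partial G(x)$, that is, when $\xi$ certifies that $x$ is a critical point of (2). If $f_1=0$, it equals $\|\nabla g(x)-\xi\|$.

The first lemma is an approximate form of the interpolation theorem in [19].

**Lemma 1** *Let $0<\mu<L$ and $\iota\ge0$. For finitely many pairs $(y_i,p_i)$, put $X_i=y_i-p_i/L$ and $P_i=p_i-\mu y_i$. Suppose that there are numbers $\phi_i$ with $\phi_l\ge\phi_i+\langle P_i,X_l-X_i\rangle-\iota$ for all $i,l$. Then some $\mu$-strongly convex, $L$-smooth function $g$ satisfies $\|\nabla g(y_i)-p_i\|\le\sqrt{L\iota}$ for all $i$.*

*Proof* Let $\phi(X)=\max_i\{\phi_i+\langle P_i,X-X_i\rangle\}$, so that $P_i$ is an $\iota$-subgradient of $\phi$ at $X_i$. Let $\tilde\phi$ be the Moreau envelope of $\phi$ with parameter $1/L$, and put $\vartheta=1-\mu/L$. The function $g(y)=\frac\mu2\|y\|^2+\vartheta^{-1}\tilde\phi(\vartheta y)$ is $\mu$-strongly convex and $L$-smooth. Since $\vartheta y_i=X_i+P_i/L$, the vector $P'=\nabla g(y_i)-\mu y_i$ is a subgradient of $\phi$ at $X_i+(P_i-P')/L$. Adding the two subgradient inequalities gives $\|P'-P_i\|^2\le L\iota$. □

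**Definition 1** A *Lévy symbol* is a function $\Psi(\omega)=\sum_{j\in\mathbb Z}n_j(1-\mathrm e^{\mathrm i\omega j})$ with $n_j\ge0$ and $\sum_jn_j<\infty$.

A Lévy symbol is continuous and satisfies $\operatorname{Re}\Psi\ge0$ and $\Psi(-\omega)=\overline{\Psi(\omega)}$. Expanding $(1-\mathrm e^{\mathrm iaj})(1-\mathrm e^{-\mathrm ibj})$ and applying the Cauchy–Schwarz inequality gives

$$\big|\Psi(a)+\overline{\Psi(b)}-\Psi(a-b)\big|\le2\sqrt{|\Psi(a)|\,|\Psi(b)|}. \tag{5}$$

In particular, $\sqrt{|\Psi|}$ is subadditive. The next lemma, proved in the Appendix, says that a symbol with a large phase cannot grow quickly.

**Lemma 2** *There is an absolute constant $C$ with the following property. If $0<\omega_1\le\omega_2\le\pi$ and a Lévy symbol $\Psi$ has no zero in $[\omega_1,\omega_2]$, then*

$$\log\frac{|\Psi(\omega_2)|}{\max_{[0,\omega_1]}|\Psi|}\le2\log\frac{\omega_2}{\omega_1}-\frac2\pi\Big|\int_{\omega_1}^{\omega_2}\arg\Psi(\omega)\,\frac{d\omega}\omega\Big|+C. \tag{6}$$

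## 3 Fractional proximal DC algorithm

We work under the following assumption.

**Assumption 1**

(a) $g$ is convex and $L$-smooth, and $f_1$ is proper, closed and convex.

(b) $f_2$ is convex and $M$-Lipschitz.

(c) $G=g+f_1$ is $\mu$-strongly convex, with $0<\mu\le L$.

Given $\alpha\in(0,\frac12)$ and $\eta\in(0,\frac12]$, put

$$s=\frac\eta L,\qquad T_0=\Big(\frac\kappa\eta\Big)^{1/(1+\alpha)},\qquad\tau=1-\frac1{T_0},$$

and define weights by

$$(1-\tau z)^\alpha=1-\sum_{j\ge1}w_jz^j. \tag{7}$$

Thus $w_1=\alpha\tau$ and $w_{j+1}=w_j\tau\frac{j-\alpha}{j+1}$. The weights are positive and decreasing, and their sum is $1-T_0^{-\alpha}$.

> **Algorithm 1** Fractional proximal DC algorithm
>
> **Input:** $\alpha$, $\eta$, a damping factor $t\in(0,1]$, a point $x_0\in\operatorname{dom}f_1$, and earlier points $x_{-1},x_{-2},\dots$ with bounded increments.
>
> **For** $k=0,1,\dots$, choose $\xi_k\in\partial f_2(x_k)$ and compute
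>
> $$u_k=x_k+\sum_{j\ge1}w_j(x_{k+1-j}-x_{k-j}),\qquad x_{k+1}=\operatorname{prox}_{sf_1}\big(u_k-s(\nabla g(u_k)-t\xi_k)\big). \tag{8}$$

The usual *cold start* has $x_j=x_0$ for all $j<0$, and then the sum in (8) is finite. Other starts are called *warm*. They occur, for example, when a method is continued along a sequence of problems. The *size* $D$ of a start is defined by

$$D^2=M^2+\mu\big(G(x_0)-\min G\big)+\mu^2\sup_{j\le0}\|x_j-x_{j-1}\|^2. \tag{9}$$

A cold start at the minimizer of $G$ has $D=M$. We write $\mathcal R_k=\mathcal R(x_k,\xi_k)$.

**Theorem 1** *For each $\alpha\in(0,\frac12)$ there are $C,\eta_0>0$, depending only on $\alpha$, with the following property. Suppose that Assumption 1 holds, $\eta\le\eta_0$ and $t\in(0,1]$. Then Algorithm 1 satisfies*

$$\min_{0\le k\le N}\mathcal R_k\le\Big(\sqrt{(1-t)^2+t^2\tan^2\pi\alpha}+C\sqrt\eta\Big)M \tag{10}$$

*whenever $N\ge C\eta^{-2}\kappa^{1/(1+\alpha)}\log\frac{\kappa D}{\eta M}$. The first square root equals $\sin\pi\alpha$ for $t=\cos^2\pi\alpha$, and $\tan\pi\alpha$ for $t=1$.*

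We now describe the methods with which Algorithm 1 is compared. For a lower bound it suffices to take $f_1=0$.

**Definition 2** A *stationary linear method* generates, in iteration $k$, points $x_k=y_k^0$ and $y_k^1,\dots,y_k^m$, together with $\xi_k\in\partial f_2(x_k)$ and $p_k^a=\nabla g(y_k^a)$ for $a\ge1$. They obey

$$y_k^a=\sum_{j\ge0}\Big(\sum_{b=0}^mA_j^{ab}y_{k-j}^b+\sum_{b=1}^mB_j^{ab}p_{k-j}^b+C_j^a\xi_{k-j}\Big),\qquad a=0,\dots,m. \tag{11}$$

The coefficients are real, independent of $k$, and decay exponentially in $j$. Those of lag zero satisfy

$$A_0^{ab}=0\ \ (b\ge a),\qquad B_0^{ab}=0\ \ (b>a),\qquad B_0^{aa}\le0,\qquad C_0^0\le0.$$

The number $m$, the coefficients and their rate of decay may depend on $L,\mu,M$ and the target accuracy. A *start* is a solution of (11) for $k<0$ that grows at most polynomially as $k\to-\infty$ and has $\|\xi_k\|\le M$. Its size is given by (9).

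**Remark 1** A negative $B_0^{aa}$ is a proximal step on $g$, and a negative $C_0^0$ is a proximal step on $f_2$, or equivalently on $f_2^*$. Multipliers and other auxiliary variables are points whose gradients are not used. The class thus contains Algorithm 1, and the methods of [3,21] with constant parameters. It contains the hybrid ADMM of [20] with constant extrapolation, $A=-B=I$, $b=0$ and kernels proportional to $\|\cdot\|^2$. It also contains the DC algorithm with any fixed number of steps of a linear inner solver.

**Theorem 2** *Let $0<\rho<\bar\rho<1$. There is $c=c(\rho,\bar\rho)>0$ with the following property. Let $0<\mu<L$ and $M>0$, and let $T$ be an integer with $1\le T\le c\,\kappa^{\gamma(\bar\rho)}$. For every stationary linear method, there are a finite-dimensional instance of Assumption 1 with $f_1=0$ and a start of size $D\le5M$ such that $F$ is differentiable at $x_0,\dots,x_T$ and*

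$$\|\nabla F(x_k)\|>\rho M,\qquad k=0,\dots,T.$$

Let $\mathcal N(\kappa,\rho)$ be the least $N$ for which some stationary linear method guarantees $\min_{0\le k\le N}\mathcal R_k\le\rho M$ on all instances with $f_1=0$ and all starts of size at most $5M$. Letting $\sin\pi\alpha\uparrow\rho$ in Theorem 1 and $\bar\rho\downarrow\rho$ in Theorem 2 gives the exact exponent.

**Corollary 1** *For every $\rho\in(0,1)$,*

$$\lim_{\kappa\to\infty}\frac{\log\mathcal N(\kappa,\rho)}{\log\kappa}=\frac\pi{\pi+\arcsin\rho}.$$

The upper bound extends to convex parts that are not strongly convex.

**Corollary 2** *Suppose that Assumption 1 (a)–(b) holds and that $g$ is $(L/2)$-smooth. Let $\alpha,\eta,t$ be as in Theorem 1. Assume that $\Phi=G-tf_2$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$, where $L\Delta\ge M^2$. Run Algorithm 1 from a cold start, with $g$ replaced by $g+\frac\mu2\|\cdot-x_0\|^2$ and $\mu=\eta M^2/\Delta$. Then the residual of the original problem satisfies (10), with a larger $C$, for*

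$$N=O_{\alpha,\eta}\Big(\big(L\Delta/M^2\big)^{1/(1+\alpha)}\log\big(2L\Delta/M^2\big)\Big).$$

At a fixed ratio $\varepsilon/M$, this improves the classical order $L\Delta/\varepsilon^2$ by a power.

## 4 Convergence analysis

In this section, $C$ denotes constants that depend only on $\alpha$. For $k\in\mathbb Z$, put $v_k=x_{k+1}-x_k$. Define convolution operators by

$$(Wa)_k=a_k-\sum_{j\ge1}w_ja_{k-j},\qquad(W^*a)_k=a_k-\sum_{j\ge1}w_ja_{k+j},$$

and let $d=Wv/s$ and $\hat d=W^*v/s$. For $k\ge0$ we have $d_k=(x_{k+1}-u_k)/s$, and we put $q_k=t\xi_k-d_k$.

**Lemma 3** *For $k\ge0$ and every $x$,*

$$G(x)\ge G(x_{k+1})+\langle q_k,x-x_{k+1}\rangle-\tfrac{\eta s}2\|d_k\|^2. \tag{12}$$

*If $e_k\ge0$ denotes the slack in (12) at $x=x_k$, then*

$$\mathcal R_k\le\|q_k-\xi_k\|+3\sqrt{Le_k}. \tag{13}$$

*Proof* By (8), $\zeta=q_k-\nabla g(u_k)$ belongs to $\partial f_1(x_{k+1})$. Add the subgradient inequality for $f_1$, the gradient inequality for $g$ at $u_k$, and the descent lemma between $u_k$ and $x_{k+1}$. This gives (12), since $Ls^2=\eta s$.

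At $x=x_k$, each of the first two inequalities has slack at most $e_k$. Hence $\zeta$ is an $e_k$-subgradient of $f_1$ at $x_k$, and $\|\nabla g(x_k)-\nabla g(u_k)\|\le\sqrt{2Le_k}$.

Let $x^+$ be the proximal point in (4) and put $r=L(x_k-x^+)$. Then $r-\nabla g(x_k)+\xi_k\in\partial f_1(x^+)$. Adding the subgradient inequalities at $x_k$ and $x^+$ gives

$$\|r\|^2\le\|\zeta+\nabla g(x_k)-\xi_k\|\,\|r\|+Le_k,$$

and (13) follows. □

**Proposition 1** *Let $\Phi=G-tf_2$ and*

$$E_k=\Phi(x_k)+\frac1{2s}\sum_{j\ge1}\Big(\sum_{i\ge j}w_i\Big)\|v_{k-j}\|^2.$$

*Then, for $k\ge0$,*

$$E_{k+1}\le E_k-\tfrac s4\|d_k\|^2-e_k. \tag{14}$$

*Proof* The definition of $e_k$ and the convexity of $f_2$ give

$$\Phi(x_{k+1})\le\Phi(x_k)-\langle d_k,v_k\rangle+\tfrac{\eta s}2\|d_k\|^2-e_k.$$

Since $v_k-sd_k=\sum_jw_jv_{k-j}$ and $\sum_jw_j\le1$, Jensen's inequality yields

$$2s\langle d_k,v_k\rangle\ge\|v_k\|^2-\sum_jw_j\|v_{k-j}\|^2+s^2\|d_k\|^2.$$

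Combine the two inequalities and use $\eta\le\frac12$. □

For $t=1$, (13) and (14) give $\sum_k\mathcal R_k^2\le9(E_0-\inf F)/s$. So the undamped method also keeps the classical guarantee, and all its cluster points are critical.

The accelerated bound comes from averaging convexity inequalities along a random walk and its reversal. Put $c_j=w_j-w_{j+1}\ge0$ and

$$(\mathcal Aa)_k=a_{k+1}-a_k+\sum_{j\ge1}c_j(a_{k-j}-a_k),\qquad(\mathcal A^*a)_k=a_{k-1}-a_k+\sum_{j\ge1}c_j(a_{k+j}-a_k).$$

Summation by parts gives

$$(\mathcal Ax)_k=sd_k,\qquad(\mathcal A^*x)_{k+1}=-s\hat d_k. \tag{15}$$

Let $\theta=\pi\alpha$, and let $V=W^*W^{-1}$ act on square-summable sequences. By (7), its Fourier multiplier has modulus one and argument in $[-\theta,\theta]$. Hence

$$\langle a,Va\rangle\ge\cos\theta\,\|a\|^2,\qquad\|V-(\cos\theta)I\|\le\sin\theta. \tag{16}$$

We localize in time with

$$\delta=\frac\eta{T_0},\qquad\chi_k^2=\frac1{\cosh(\delta(k-n))},$$

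where the integer $n$ is chosen below. Write $\langle a,b\rangle_\chi=\sum_{k\in\mathbb Z}\chi_k^2\langle a_k,b_k\rangle$, and let $\|\cdot\|_\chi$ be the associated norm.

**Lemma 4** *For all $k$,*

$$|(\mathcal A\chi^2)_k|+|(\mathcal A^*\chi^2)_k|\le C\eta\mu s\,\chi_k^2. \tag{17}$$

*If $v$ is bounded and $\eta$ is small enough, then*

$$\|\chi\hat d-V(\chi d)\|\le C\eta\|d\|_\chi. \tag{18}$$

*Proof* Since $\delta\le1/(2T_0)$, differentiating (7) gives

$$\sum_jjw_j\mathrm e^{\delta j}=\alpha\tau\mathrm e^\delta(1-\tau\mathrm e^\delta)^{\alpha-1}\le CT_0^{1-\alpha}.$$

Let $a_k=\chi_{k+1}^2-\chi_k^2$. The first two derivatives of $1/\cosh$ are bounded in modulus by the function itself. Thus $|a_k|\le C\delta\chi_k^2$ and $|a_k-a_{k-j}|\le Cj\delta^2\mathrm e^{\delta j}\chi_k^2$. Consequently

$$|(\mathcal A\chi^2)_k|=\Big|T_0^{-\alpha}a_k+\sum_jw_j(a_k-a_{k-j})\Big|\le C\delta T_0^{-\alpha}\chi_k^2.$$

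We have $\delta T_0^{-\alpha}=\eta^2/\kappa=\eta\mu s$. The estimate for $\mathcal A^*$ is symmetric, so (17) holds.

Next, $|\chi_k/\chi_{k\pm j}-1|\le\delta j\mathrm e^{\delta j}$. Therefore $U=\chi W\chi^{-1}-W$ and $U'=\chi W^*\chi^{-1}-W^*$ have norms at most $C\eta T_0^{-\alpha}$. Since $\|W^{-1}\|\le T_0^\alpha$ and $s\chi d=(W+U)\chi v$, we obtain $\|\chi v\|\le CT_0^\alpha s\|d\|_\chi$ for small $\eta$. Finally,

$$s\big(\chi\hat d-V(\chi d)\big)=(U'-VU)\chi v,$$

which gives (18). □

*Proof of Theorem 1* Translate the problem so that $G$ has its minimum $0$ at the origin and $f_2(0)=0$. Put $h_k=f_2(x_k)$ for all $k$, and $G_k=G(x_k)$ for $k\ge0$. For $k<0$, put $G_k=0$, $e_k=0$ and $\xi_k=0$.

*Step 1: bounds on the iterates.* Strong convexity gives $|f_2(x)|\le M\|x\|\le\frac12G(x)+M^2/\mu$. Let $\Lambda=\kappa/\eta$, so that $1/s=\Lambda\mu$ and $\sum_jjw_j\le T_0\le\Lambda$. Then $E_0\le C\Lambda^2D^2/\mu$, and (14) yields, for all $k$,

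$$G_k\le\frac{C\Lambda^2D^2}\mu,\quad\|v_k\|\le\frac{C\Lambda D}\mu,\quad\|d_k\|+\|\hat d_k\|\le C\Lambda^2D,\quad|h_k|\le\frac{C\Lambda D^2(1+|k|)}\mu. \tag{19}$$

We also need a bound in terms of $d_k$. Taking $x=0$ in (12) and using $\frac\mu2\|x_{k+1}\|^2\le G_{k+1}$ gives $G_{k+1}\le2\|q_k\|^2/\mu+\eta s\|d_k\|^2$. Hence

$$G_{k+1}+|h_{k+1}|\le\frac C\mu\big(M^2+\|d_k\|^2\big),\qquad k\ge0. \tag{20}$$

*Step 2: two averaged inequalities.* Let $k\ge0$. By (15) and the convexity of $f_2$,

$$s\langle\xi_k,d_k\rangle\le(\mathcal Ah)_k. \tag{21}$$

Apply (12) at $x_k$ with weight $1$ and at $x_{k+1+j}$ with weight $c_j$. Since $\sum_jc_j\le1$, (15) gives

$$s\langle d_k-t\xi_k,\hat d_k\rangle+e_k\le(\mathcal A^*G)_{k+1}+\eta s\|d_k\|^2. \tag{22}$$

Multiply (21) and (22) by $\chi_k^2/s$ and sum over $k\ge0$. Extend the sums to $\mathbb Z$, and use

$$\sum_k\chi_k^2(\mathcal Ah)_k=\sum_k(\mathcal A^*\chi^2)_kh_k,\qquad\sum_k\chi_k^2(\mathcal A^*G)_{k+1}=\sum_k(\mathcal A\chi^2)_{k-1}G_k.$$

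Put $\Omega=\sum_{k\ge0}\chi_k^2\ge1$ and $Z=M^2\Omega+\|d\|_\chi^2$. By (17) and (20), the terms with $k\ge1$ in the two right-hand sums, divided by $s$, total at most $C\eta Z$.

All remaining terms, including those added in the extension, have $k\le0$. There $\chi_k^2\le2\mathrm e^{-\delta n-\delta|k|}$. Since $1/\delta\le\Lambda^2$, (19) bounds their total by $C\Lambda^6D^2\mathrm e^{-\delta n}$. Choose

$$n=\big\lceil\delta^{-1}\log(\Lambda^7D^2/M^2)\big\rceil,$$

which makes this total at most $C\eta M^2$. We conclude that

$$\langle\xi,d\rangle_\chi\le C\eta Z,\qquad\langle d-t\xi,\hat d\rangle_\chi+\frac1s\sum_k\chi_k^2e_k\le C\eta Z. \tag{23}$$

*Step 3: the residual.* By (18), we may replace $\chi\hat d$ by $V(\chi d)$ in (23). Then (16) and $\|\xi\|_\chi\le M\sqrt\Omega$ give

$$\cos\theta\,\|d\|_\chi^2+\frac1s\sum_k\chi_k^2e_k\le t\sin\theta\,M\sqrt\Omega\,\|d\|_\chi+t\cos\theta\,\langle\xi,d\rangle_\chi+C\eta Z.$$

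Use the first inequality in (23) and Young's inequality. For small $\eta$, we get

$$\|d\|_\chi^2\le(t^2\tan^2\theta+C\eta)M^2\Omega,\qquad L\sum_k\chi_k^2e_k\le C\eta M^2\Omega.$$

In particular, $Z\le CM^2\Omega$. Since $\xi_k-q_k=(1-t)\xi_k+d_k$, another use of (23) gives

$$\sum_{k\ge0}\chi_k^2\|q_k-\xi_k\|^2\le\big((1-t)^2+t^2\tan^2\theta+C\eta\big)M^2\Omega.$$

By (13), the weighted root mean square of the $\mathcal R_k$ is therefore bounded by the right-hand side of (10). The indices $k>2n$ carry at most a fraction $C\eta$ of $\Omega$, so (10) holds with $N=2n$ after enlarging $C$. Finally, $1/\delta\le\eta^{-2}\kappa^{1/(1+\alpha)}$. □

*Proof of Corollary 2* Let $G_\mu=G+\frac\mu2\|\cdot-x_0\|^2$. Then

$$G_\mu(x)\ge G(x_0)-\Delta-M\|x-x_0\|+\tfrac\mu2\|x-x_0\|^2,$$

so $D^2\le2M^2$. Proposition 1 gives $\frac\mu2\|x_k-x_0\|^2\le\Delta$. Removing the regularizer thus changes the residual by at most $\mu\|x_k-x_0\|\le\sqrt{2\eta}\,M$. Apply Theorem 1 with $\kappa=L\Delta/(\eta M^2)$. □

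## 5 Lower bound

Fix a stationary linear method, an integer $T\ge1$, and numbers $\rho<\rho_0<\rho_1<\bar\rho$. Call the method *slow* if an instance and a start as in Theorem 2 exist for this $T$. We show that a method which is not slow yields two Lévy symbols of almost opposite phase, and then apply Lemma 2.

Let $z$ denote the delay operator. The generating functions of the coefficients in (11) are analytic near the closed unit disc. Suppose that we substitute $p^a=Ly^a$ for some of the indices $a$ and regard (11) as a linear system for the points. At $z=0$ its matrix is triangular with positive diagonal. It is therefore invertible at all but finitely many points of the closed disc.

If we substitute for every $a$, which corresponds to $g=\frac L2\|\cdot\|^2$, we obtain a meromorphic vector $Y(z)$ of transfer functions from $\xi$ to the points. Let $K(z)$ be its component for $x$. Then $K(0)=C_0^0\le0$.

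**Lemma 5** *If the method is not slow, then $K$ has no pole in the closed unit disc, and $K(1)>0$.*

*Proof* Take $g=\frac L2|\cdot|^2$ on $\mathbb C$. Suppose that $K$ has a pole $z_0$ of order $l$, with $0<|z_0|\le1$. The sequence

$$\operatorname{Res}_{z=z_0}(z-z_0)^{l-1}Y(z)z^{-k}$$

solves (11) with $\xi=0$ and grows at most polynomially as $k\to-\infty$. Its $x$-component is a nonzero multiple of $z_0^{-k}$. Scale it so that $L|x_0|=M$, and take $f_2=0$. Then $|\nabla F(x_k)|\ge M$ for all $k\ge0$, and $D\le5M$.

Suppose next that there is no such pole and $K(1)\le0$. The sequence $\xi\operatorname{Res}_{z=1}Y(z)z^{-k}/(z-1)$ solves (11) with constant $\xi$, and has $x_k=K(1)\xi$. Take $f_2$ linear with gradient $\xi=M/(1-LK(1))$. Then $|\nabla F(x_k)|=M$ for all $k$, and again $D\le5M$. In both cases the method is slow. □

A *wave* of frequency $\omega$ is a list of complex amplitudes $(\xi,y^0,\dots,y^m,p^0,\dots,p^m)$ which, multiplied by $\mathrm e^{\mathrm i\omega k}$, solve (11). We write $x=y^0$. The amplitude $p^0$ does not enter (11); it will represent $\nabla g(x_k)$. Put $X^a=y^a-p^a/L$ and $P^a=p^a-\mu y^a$. For $|j|\le T$, define

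$$J=|\xi-p^0|^2-\rho_1^2|\xi|^2,\qquad H_j=\operatorname{Re}\big[\bar\xi x(1-\mathrm e^{\mathrm i\omega j})\big],\qquad\Gamma_j^{ab}=\operatorname{Re}\big[\overline{P^a}(X^a-\mathrm e^{\mathrm i\omega j}X^b)\big].$$

**Lemma 6** *If the method is not slow, there are numbers $n_j\ge0$ for $0<|j|\le T$ and $n_j^{ab}\ge0$ for $|j|\le T$ such that*

$$\sum_jjn_j=0,\qquad\sum_{b,j}n_j^{ab}=\sum_{b,j}n_j^{ba}\quad\text{for all }a,$$

*and every wave satisfies*

$$J+\sum_jn_jH_j+\sum_{a,b,j}n_j^{ab}\Gamma_j^{ab}\le0. \tag{24}$$

*Proof* Place finitely many waves in separate coordinates of $\mathbb C^n$. The result solves (11), its norms are independent of $k$, and the quantities $J,H_j,\Gamma_j^{ab}$ add up to

$$\|\xi_k-p_k^0\|^2-\rho_1^2\|\xi_k\|^2,\qquad\langle\xi_k,x_k-x_{k+j}\rangle,\qquad\langle P_k^a,X_k^a-X_{k+j}^b\rangle.$$

For such a solution and real numbers $\sigma,\phi_0,\dots,\phi_m$, form the vector

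$$\big(J,\ (H_j+\sigma j)_{j\ne0},\ (\Gamma_j^{ab}+\phi_b-\phi_a)_{a,b,j}\big).$$

Let $\mathcal K$ be the convex cone of all vectors that are componentwise below one of these. If $(1,0,0)\notin\overline{\mathcal K}$, a separating functional gives the required numbers. It remains to show that $(1,0,0)\in\overline{\mathcal K}$ makes the method slow.

In that case, rescaling gives, for every $\iota>0$, a solution with

$$\|\xi_k-p_k^0\|=\rho_0M,\qquad\|\xi_k\|\le\frac{\rho_0}{\rho_1}M,\qquad H_j+\sigma j\ge-\iota,\qquad\Gamma_j^{ab}+\phi_b-\phi_a\ge-\iota.$$

We add one more wave to make the inequalities for $H_j$ strict. Take $p^a=Ly^a$ for all $a$, and a small frequency $\omega>0$ at which $Y$ is regular. Then all $\Gamma_j^{ab}$ vanish. Write $K(\mathrm e^{-\mathrm i\omega})=K_1+\mathrm iK_2$. With $\sigma=-\omega K_2|\xi|^2$, this wave has

$$H_j+\sigma j=|\xi|^2\big(K_1(1-\cos\omega j)+K_2(\sin\omega j-\omega j)\big).$$

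By Lemma 5, this is positive for $0<|j|\le T$ when $\omega$ is small. Give the wave a small amplitude, independent of $\iota$. For small $\iota$, the combined solution satisfies

$$\|\xi_k\|\le M,\qquad\rho_0M\le\|\xi_k-p_k^0\|\le M,\qquad H_j+\sigma j\ge\iota_0,$$

with $\iota_0>0$ independent of $\iota$.

Apply Lemma 1 to the pairs $(y_k^a,p_k^a)$ with $0\le k\le T$ and the values $\phi_a$. This gives a function $g$ whose gradients match these data up to $\sqrt{L\iota}$. Use the part $k<0$ of the solution as the start. Run (11) for $0\le k\le T$ with the true gradients of $g$ and the same vectors $\xi_k$, and call the resulting iterates $x_k'$.

Each step is a linear operation, a gradient evaluation or a proximal step on $g$, and each of these is Lipschitz continuous. Hence $\|x_k'-x_k\|=O(\sqrt\iota)$, with a constant depending only on the method, $L$ and $T$. For small $\iota$, it follows that

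$$\sigma l>\sigma k+\langle\xi_k,x_l'-x_k'\rangle\qquad(0\le k,l\le T,\ k\ne l).$$

So the convex, $M$-Lipschitz function

$$f_2(x)=\max_{0\le k\le T}\{\sigma k+\langle\xi_k,x-x_k'\rangle\}$$

is differentiable at $x_k'$ with gradient $\xi_k$. The $x_k'$ are therefore the iterates of the method on $g-f_2$, and $\|\nabla F(x_k')\|\ge\rho_0M-O(\sqrt\iota)>\rho M$.

Finally, $\|\nabla g(x_k')\|\le2M+O(\sqrt\iota)$. By strong convexity, $\|x_1-x_0\|\le4M/\mu+O(\sqrt\iota)$, and all past increments have this same norm. Thus $D^2\le19M^2+O(\sqrt\iota)$, and the method is slow. □

The next lemma eliminates the coefficients of the method and all its auxiliary points. Put $\Psi_f(\omega)=\sum_jn_j(1-\mathrm e^{\mathrm i\omega j})$.

**Lemma 7** *Suppose that the method is not slow. Then $\max|\Psi_f|\ge(1-\rho_1^2)L/2$. Moreover, there is a Lévy symbol $\Psi_g$ such that, for every $\omega$, the Hermitian form*

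$$Q_\omega(x,\xi,p)=|\xi-p|^2-\rho_1^2|\xi|^2+\operatorname{Re}\big[\bar\xi\,\Psi_f\,x\big]+\operatorname{Re}\big[\overline{(p-\mu x)}\,\Psi_g\,(x-p/L)\big] \tag{25}$$

*has at most one positive eigenvalue.*

*Proof* Put $S=1-LK$. Apply (24) to waves with $p^a=Ly^a$ for all $a$. By continuity, on the whole unit circle,

$$|S|^2-\rho_1^2\le|\Psi_f|\,|1-S|/L.$$

The function $S$ is analytic on the closed disc and $S(0)\ge1$. So $|S|\ge1$ at some point of the circle, and there $|\Psi_f|\ge(1-\rho_1^2)L/2$.

Consider the directed graph on $\{0,\dots,m\}$ with weights $\sum_jn_j^{ab}$. These weights are balanced. Hence the set $\mathcal S$ of vertices reachable from $0$ is strongly connected, and no edge joins it to its complement. Define a matrix $\mathsf L(\omega)$, indexed by $\mathcal S$, by

$$(\mathsf LX)^a=\sum_{b,j}n_j^{ab}(X^a-\mathrm e^{\mathrm i\omega j}X^b).$$

Let $\mathcal I=\mathcal S\setminus\{0\}$. Every vertex of $\mathcal I$ leads to $0$, so $\mathsf L_{\mathcal I\mathcal I}$ is invertible by a Neumann series. This series shows that the Schur complement

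$$\Psi_g=\mathsf L_{00}-\mathsf L_{0\mathcal I}\mathsf L_{\mathcal I\mathcal I}^{-1}\mathsf L_{\mathcal I0}$$

is a constant minus a Fourier series with nonnegative summable coefficients. Also $\Psi_g(0)=0$, since $\mathsf L(0)$ annihilates constants. Thus $\Psi_g$ is a Lévy symbol.

Now consider the form

$$\hat Q=J+\operatorname{Re}[\bar\xi\Psi_fx]+\operatorname{Re}[P^*\mathsf LX]$$

in the $2|\mathcal S|+1$ variables $\xi$ and $(X^a,P^a)_{a\in\mathcal S}$. Restrict attention to waves with $p^a=Ly^a$ for $a\notin\mathcal S$. For all but finitely many $\omega$, the amplitudes $\xi$ and $(p^a)_{a\in\mathcal S}$ of such a wave can be chosen freely. By (24), $\hat Q$ is then nonpositive on a subspace of dimension $|\mathcal S|+1$. So it has at most $|\mathcal S|$ positive eigenvalues.

Block elimination writes $\hat Q$ as the direct sum of $Q_\omega$ and a form $\operatorname{Re}[\tilde P^*\mathsf L_{\mathcal I\mathcal I}\tilde X]$. The latter has $|\mathcal S|-1$ positive eigenvalues. This proves the claim for all but finitely many $\omega$, and continuity gives the rest. □

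*Proof of Theorem 2* Suppose that the method is not slow. Put

$$\theta=\arcsin\bar\rho,\qquad\psi=|\Psi_f|+|\Psi_g|.$$

Below, all constants depend only on $\rho_1$ and $\bar\rho$.

*Step 1: opposite phases.* We claim that there is $\beta\ge2/(1-\rho_1^2)$ such that

$$\beta\mu\le\psi(\omega)\le L/\beta\quad\Longrightarrow\quad|\Psi_f+\Psi_g|\le\bar\rho\,|\Psi_g|. \tag{26}$$

Put $a=\Psi_f/\psi$ and $b=\Psi_g/\psi$, and substitute $x=x'/\psi$ in (25). In the stated range, the coefficients of $Q_\omega$ differ by $O(1/\beta)$ from those of

$$Q^0=|\xi-p|^2-\rho_1^2|\xi|^2+\operatorname{Re}\big[(\bar\xi a+\bar pb)x'\big].$$

The coefficient of $x'$ vanishes on the line spanned by $(\xi,p)=(\bar b,-\bar a)$. At that vector, the first two terms equal $|a+b|^2-\rho_1^2|b|^2$. If this number is positive, completing the square shows that $Q^0$ has two positive eigenvalues. It is positive on the compact set

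$$\{(a,b):|a|+|b|=1,\ |a+b|\ge\bar\rho|b|\},$$

so the second eigenvalue is bounded away from zero there. For large $\beta$, Lemma 7 excludes this set, which proves (26).

In the range of (26), both $|\Psi_f|$ and $|\Psi_g|$ are at least a constant times $\psi$. Since both symbols lie in the closed right half-plane, their arguments have opposite signs, and

$$|\arg\Psi_f|+|\arg\Psi_g|\ge\pi-\theta. \tag{27}$$

Each argument has modulus at least $\pi/2-\theta>0$. Its sign is therefore constant on any interval contained in this range.

*Step 2: the frequency interval.* We may assume $\kappa>\beta^2$, since otherwise a small $c$ makes the theorem vacuous. We have $\psi(0)=0$. By Lemma 7, there is a first $\omega_2\in(0,\pi]$ with $\psi(\omega_2)=L/\beta$. Let $\omega_1$ be the last point before $\omega_2$ with $\psi(\omega_1)=\beta\mu$. Then (27) holds on $[\omega_1,\omega_2]$.

If $\omega T\le\pi$, the identity $\sum_jjn_j=0$ gives

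$$|\operatorname{Im}\Psi_f(\omega)|\le\frac16\sum_jn_j|\omega j|^3\le\omega T\operatorname{Re}\Psi_f(\omega).$$

Since $|\arg\Psi_f(\omega_1)|\ge\pi/2-\theta$, we obtain

$$\omega_1\ge\min\{\pi,\cot\theta\}/T. \tag{28}$$

*Step 3: the symbols are small below $\omega_1$.* Let $\psi^*=\max_{[0,\omega_1]}\psi$. We show that $\psi^*\le C\mu$. Suppose that $\psi^*=\psi(\omega^*)>\beta\mu$, and let $(\omega',\omega'')\subset(0,\omega_1)$ be the component of $\{\psi>\beta\mu\}$ that contains $\omega^*$.

On this interval $\operatorname{Im}\Psi_f$ has constant sign, and $|\operatorname{Im}\Psi_f(\omega^*)|\ge\psi^*/C$. By subadditivity, $|\Psi_f(\omega'+\omega'')|\le4\beta\mu$. The reflected point $\omega'+\omega''-\omega^*$ lies in the same interval, and (5) gives

$$\big|\Psi_f(\omega'+\omega''-\omega^*)-\overline{\Psi_f(\omega^*)}\big|\le4\beta\mu+4\sqrt{\beta\mu\psi^*}.$$

The two numbers on the left have imaginary parts of opposite signs. Hence $\psi^*/C\le4\beta\mu+4\sqrt{\beta\mu\psi^*}$, and so $\psi^*\le C\mu$.

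*Step 4: conclusion.* Apply Lemma 2 to $\Psi_f$ and $\Psi_g$ on $[\omega_1,\omega_2]$ and add the results. By (27) and Step 3,

$$2\log\kappa\le\Big(4-\frac2\pi(\pi-\theta)\Big)\log\frac{\omega_2}{\omega_1}+C.$$

With (28), this gives $\kappa\le CT^{1+\theta/\pi}$. Hence every method is slow when $T\le c\,\kappa^{\pi/(\pi+\theta)}$ and $c$ is small enough. □

## Appendix

*Proof of Lemma 2* We use the Wiener–Hopf factorization [8, Chapter XVIII, Section 3] in the following form. Let $\varphi$ be the characteristic function of a probability distribution on $\mathbb Z$, and let $0<u<1$. Then

$$1-u\varphi(\omega)=c\,\big(1-a(\mathrm e^{\mathrm i\omega})\big)\big(1-b(\mathrm e^{-\mathrm i\omega})\big),$$

where $c>0$, and $a,b$ are power series with nonnegative coefficients, no constant term, and $a(1),b(1)<1$.

Write $\Psi=\bar n(1-\varphi)$ with $\bar n=\sum_jn_j$, and put $\Psi_u=\bar n(1-u\varphi)$. Then

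$$\Psi_u(\omega)=U(\mathrm e^{\mathrm i\omega})V(\mathrm e^{-\mathrm i\omega}),\qquad U=1-a,\quad V=\bar nc(1-b).$$

Both factors have positive real part on the closed disc. Put $r_i=\mathrm e^{-\omega_i}$ for $i=1,2$. We need four estimates.

(i) We have $U(z)=1-a(1)+\sum_ja_j(1-z^j)$, and $|1-\mathrm e^{\mathrm iy}|\le4(1-\mathrm e^{-y})$ for $y\ge0$. The same representation holds for $V$ up to a positive factor. Hence

$$|\Psi_u(\omega_2)|\le16\,U(r_2)V(r_2).$$

(ii) Subadditivity gives

$$|\Psi_u(\omega)|\le(1+|\omega|/\omega_1)^2\Big(\max_{[0,\omega_1]}|\Psi|+\bar n(1-u)\Big).$$

The Poisson integral of $\log(1+|\omega|/\omega_1)$ at $r_1$ is bounded by an absolute constant. Poisson's formula for $\log|UV|$ therefore yields

$$U(r_1)V(r_1)\le C\Big(\max_{[0,\omega_1]}|\Psi|+\bar n(1-u)\Big).$$

(iii) By the representation in (i), $U(r)/(1-r)$ and $V(r)/(1-r)$ are nondecreasing on $[0,1)$. Thus

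$$l_U=\log\frac{U(r_2)}{U(r_1)}\qquad\text{and}\qquad l_V=\log\frac{V(r_2)}{V(r_1)}$$

are both at most $\log\frac{1-r_2}{1-r_1}\le\log\frac{\omega_2}{\omega_1}$.

(iv) For $0<\sigma\le\pi$, expansion in a sine series gives

$$\log\frac{U(\mathrm e^{-\sigma})}{U(0)}=\frac1\pi\int_0^\pi\arg U(\mathrm e^{\mathrm i\omega})\,\frac{\sin\omega}{\cosh\sigma-\cos\omega}\,d\omega,$$

and likewise for $V$. The kernel is $O(\omega/\sigma^2)$ for $\omega<\sigma$, and equals $2/\omega+O(1+\sigma^2/\omega^3)$ for $\omega\ge\sigma$. So it differs from $\frac2\omega\mathbf 1_{\{\omega\ge\sigma\}}$ by a function of uniformly bounded $L^1$ norm. Since $\arg\Psi_u(\omega)=\arg U(\mathrm e^{\mathrm i\omega})-\arg V(\mathrm e^{\mathrm i\omega})$,

$$|l_U-l_V|\ge\frac2\pi\Big|\int_{\omega_1}^{\omega_2}\arg\Psi_u\,\frac{d\omega}\omega\Big|-C.$$

By (iii), $l_U+l_V\le2\log(\omega_2/\omega_1)-|l_U-l_V|$. Combine this with (i), (ii) and (iv), and let $u\uparrow1$. Since $\Psi$ has no zero in $[\omega_1,\omega_2]$, dominated convergence gives (6). □
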